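# Stale Gradient Norms Beat Exact Ones in Learning the Step Size of SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constant step size that holds SGD at squared distance $\epsilon$ from the minimizer depends on the unknown gradient noise $\sigma^*$ at the optimum. Alfarra et al. [1] estimate $\sigma^*$ from a table of $n$ gradient norms and cap the estimate using a constant $C$. The table can be recomputed at every iterate or, as a cheap substitute, updated only at the sampled indices. We ask how fresh the table ought to be, and find that the substitute is better in the worst case. Suppose that the batch size is one and $b$ entries are refreshed per iteration. With a parameter-free limit on the growth of the step size, the worst-case long-run mean squared error on finite sums with condition number $\kappa$ is of order
$$\epsilon\,\min\{e^{\Theta(b)},\ 1+n/\kappa,\ C/\sigma^*\}.$$
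The stalest table gives error $O(\epsilon)$ at every batch size, with no cap and no assumption on the tails of the noise. Exact norms can lose a factor $n/\kappa$. The same separation holds for the unmodified rule of [1] when the optimal batch size is one.

## 1 Introduction

Stochastic gradient descent (SGD) is the standard method for minimizing a finite sum $f(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $\mathbb R^d$. It draws a batch $B^k\subseteq\{1,\dots,n\}$ and sets $x^{k+1}=x^k-\gamma^k\nabla f_{B^k}(x^k)$, where $f_B$ is the average of the $f_i$ over $B$. With a constant step size, the iterates settle in a neighborhood of the minimizer $x^*$ whose size is governed by the numbers $\|\nabla f_i(x^*)\|^2$. Choosing the step size for a prescribed neighborhood therefore requires an estimate of these numbers.

Alfarra et al. [1] describe two estimates. The exact one evaluates all $n$ gradient norms at the current iterate. The stale one keeps, for each $i$, the norm seen when $i$ was last sampled. They report similar behavior for the two and adopt the second because it is cheaper. We ask what is lost by this choice, and whether refreshing a few more entries per iteration would recover it.

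**Contributions.**

- **Stale norms suffice.** Refreshing only the sampled entries gives long-run error $O(\epsilon)$ with an absolute constant, even without a cap (Theorem 3). The average step size is at least a constant fraction of the one tuned with knowledge of $\sigma^*$ (Theorem 4).
- **Exact norms do not suffice.** On a one-dimensional quadratic, the uncapped exact rule spends a constant fraction of its iterations at squared distance $\Omega(\epsilon n/\kappa)$ from $x^*$.
- **The intermediate range.** At batch size one, the worst-case error grows exponentially in the number of refreshed entries until it reaches the error of the exact rule. Theorems 3 and 5 match up to absolute constants in front and in the exponent.

**Related work.** The best guarantees we know for this rule are those of [1]. They bound the residual error by $2\gamma_{\max}^2\sigma^*/(\gamma_{\min}\mu)$, where $\gamma_{\min}$ and $\gamma_{\max}$ are the extreme step sizes and $\mu$ is the strong convexity constant. For exact norms they also give a bound of order $\epsilon$, whose coefficient grows with $C/\sigma^*$ and with the conditioning. Both bounds are infinite without a cap. Wang and Yuan [3] study SGD with step sizes confined to a prescribed band.

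Zhang et al. [4] set step sizes from online moment estimates under nonstationary noise. Ji and Lan [5] set batch sizes from variance estimates computed on additional fresh samples. AdaGrad step sizes [6, 7] and decreasing schedules [8] adapt to unknown noise by letting the step size decay, whereas ours must stay near the tuned value. A step size correlated with the current sample can cause a bias [8]. Here the step size is fixed before sampling, so our lower bound has a different cause.

Tables of gradient norms are also used for importance sampling [9]. Our bookkeeping for the table follows SAGA [10] and Hofmann et al. [11], who refresh several entries per iteration and obtain better rates by doing so. The idea of limiting the growth of an adaptive step size is taken from Malitsky and Mishchenko [12].

**SGD overview.** We work under the following assumption.

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

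Fix a batch size $1\le\tau<n$, and let $B$ be a uniformly random set of $\tau$ indices. The gradient noise, which we assume positive, is
$$\sigma^*=\mathbb E\|\nabla f_B(x^*)\|^2=\frac\nu n\sum_{i=1}^n\|\nabla f_i(x^*)\|^2,\qquad \nu=\frac{n-\tau}{\tau(n-1)}\le\frac1\tau .$$

**Theorem 1** (Gower et al. [2]). *For a constant step size $0<\gamma\le1/(2L)$,*
$$\mathbb E\|x^k-x^*\|^2\le(1-\gamma\mu)^k\|x^0-x^*\|^2+2\gamma\sigma^*/\mu.$$

Given a target $\epsilon>0$ and a number $0<\alpha\le\frac12$, put
$$\theta=\frac{\epsilon\mu}4,\qquad\gamma_{\max}=\frac\alpha L,\qquad\gamma^*=\min\Big\{\gamma_{\max},\frac\theta{\sigma^*}\Big\}.$$
By Theorem 1, the *oracle step size* $\gamma^*$ leaves a residual error of at most $\epsilon/2$.

## 2 Deriving the Step Size from a Table

**Formulas for $\hat\sigma^k$ and $\gamma^k$.** The table holds the numbers $h_i^k=\|\nabla f_i(\phi_i^k)\|^2$, where $\phi_i^k$ is the iterate at which entry $i$ was last refreshed. The points $\phi^k_i$ are not stored. Each iteration refreshes $b$ entries, $\tau\le b\le n$, including those of the batch. Put
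$$H^k=\frac\nu n\sum_{i=1}^nh_i^k,\qquad q=\frac b{2n}.$$
We consider two estimates of $\sigma^*$, both starting from $\hat\sigma^0=H^0$:
$$\text{plain: }\ \hat\sigma^k=H^k,\qquad\qquad\text{damped: }\ \hat\sigma^k=\max\{H^k,(1-q)\hat\sigma^{k-1}\}.\tag{1}$$
The symbol $b=\infty$ denotes the *exact rule*, in which $\phi_i^k=x^k$ for all $i$ and $\hat\sigma^k=H^k$. In every case the step size is
$$\gamma^k=\min\Big\{\gamma_{\max},\ \frac{\theta}{\min\{\hat\sigma^k,C/2\}}\Big\},\tag{2}$$
with $\theta/0=\infty$. Throughout, the cap satisfies $2\sigma^*\le C\le\infty$. The choice $C=\infty$ requires no knowledge of $\sigma^*$.

For $\tau=1$, $\alpha=\frac12$ and the plain estimate, (2) is the step size rule of [1], and their two options are $b=\infty$ and $b=1$. For $\tau>1$ their noise formula also contains a multiple of $\|\nabla f\|^2$. A table of norms does not determine this term, and we use its value at $x^*$, which is zero.

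**Accuracy of the table.** For a process $X^k$ and a horizon $K$, write
$$\langle X\rangle=\frac1K\sum_{k<K}\mathbb EX^k .$$
The symbol $\preceq$ denotes inequality up to an additive term $O(1/K)$, whose constant may depend on the problem, the parameters and $x^0$. We measure the error of the table by
$$M^k=\frac\nu n\sum_{i=1}^n\|\nabla f_i(\phi_i^k)-\nabla f_i(x^*)\|^2 .$$

**Lemma 2.**

*(a) Each of $\sqrt{H^k}$, $\sqrt{\sigma^*}$, $\sqrt{M^k}$ is at most the sum of the other two.*

*(b) If $\gamma^k>\gamma^*$, then $\gamma^*=\theta/\sigma^*$ and $\gamma^kH^k\le\theta$. If $\gamma^k>4\gamma^*$, then $M^k\ge\sigma^*/4$.*

*(c) For the damped estimate and for the exact rule, all functions $F_1,\dots,F_n:\mathbb R^d\to[0,\infty)$ satisfy*
$$\Big\langle\frac\gamma n\sum_iF_i(\phi_i)\Big\rangle\preceq2\Big\langle\frac\gamma n\sum_iF_i(x)\Big\rangle .$$

**Why a fresh table hurts.** The following informal calculation, for $\tau=1$, motivates the theorems. One gradient at $x^*$ can have squared norm of order $n\sigma^*$. Sampling it can throw the iterate to squared distance $r\approx n\theta\gamma_{\max}$. Gradients are large there, so a table that notices them shrinks the step size and delays the return.

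Let $D=\nabla f(x)^\top(x-x^*)$. In each iteration of the return, $r$ falls by about $\theta D/H$, while $H$ rises by up to $bLD/n$. Hence $\log H$ rises by about $bL/(n\theta)$ per unit decrease of $r$, and by about $\alpha b$ in total. For $b=1$, the iterate is back before the step size has changed by more than a constant factor.

## 3 Proposed Algorithm

Algorithm 1 collects the rules above. We propose its cheapest instance: $b=\tau$, $C=\infty$ and the damped estimate, with $\alpha\le\frac1{64}$. After initialization, this instance evaluates only the gradients that SGD already uses.

> **Algorithm 1: SGD with a table of gradient norms**
>
> **Input:** $L,\mu,\epsilon,\alpha,\tau,b,C$ and $x^0$. Set $h_i^0=\|\nabla f_i(x^0)\|^2$ for all $i$.
>
> **For** $k=0,1,2,\dots$
> 1. Compute $\hat\sigma^k$ by (1) and $\gamma^k$ by (2).
> 2. Draw a uniform $\tau$-subset $B^k$, and then a uniform $b$-subset $S^k\supseteq B^k$.
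> 3. Set $x^{k+1}=x^k-\gamma^k\nabla f_{B^k}(x^k)$.
> 4. Set $h_i^{k+1}=\|\nabla f_i(x^k)\|^2$ for $i\in S^k$, and keep the other entries.
>
> If $b=\infty$, omit $S^k$ and step 4, and recompute the whole table before step 1.

Our upper bounds hold under either of two conditions.

**Condition (i).** $\gamma_{\max}\sigma^*\le\theta$. Both estimates in (1), and the exact rule, are allowed.

**Condition (ii).** $\alpha\le\frac1{64}$, and either the estimate is damped or $b=\infty$.

For $\alpha=\frac12$, Condition (i) says that $\tau$ is at least the optimal batch size of [1, 2], computed with $L$ as the expected smoothness constant. Condition (ii) restricts neither $\epsilon$ nor the noise.

**Theorem 3.** *Suppose that Assumption 1 and one of Conditions (i), (ii) hold. Then, for an absolute constant $c_1$,*
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|x^k-x^*\|^2\le c_1\,\epsilon\,\min\Big\{e^{c_1\alpha b/\tau},\ \ 1+\frac{\alpha^2n}{\kappa\tau},\ \ \frac C{\sigma^*}\Big\}.$$

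For $b=\tau$, the right side is at most an absolute constant times $\epsilon$, whatever $n$, $d$, $\kappa$, $\sigma^*$ and $C$ may be.

**Closeness of $\gamma^k$ to $\gamma^*$.** A small long-run error could also be obtained by taking needlessly small steps. The next theorem excludes this.

**Theorem 4.** *Under the hypotheses of Theorem 3,*
$$\liminf_{K\to\infty}\langle\gamma\rangle\ge\frac{\gamma^*}{66},\qquad\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb P\big(\gamma^k\notin[\gamma^*/4,\,4\gamma^*]\big)\le1152\,L\gamma^* .$$

The last bound is $O(\epsilon)$ as $\epsilon\to0$. Neither bound depends on $b$. The error weighted by the step sizes is also $O(\epsilon)$ for every $b$, by Lemma 6. The usual weighted analysis of SGD therefore cannot distinguish a stale table from a fresh one. They differ in how many iterations are spent far from $x^*$ with a small step size.

## 4 A Worst-Case Problem

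Let $\tau=1$, $n\ge4$ and $\kappa\ge2$. Put $m=\lceil n/\kappa\rceil\le n-2$, $\ell=\mu n/m\le L$ and $G=\sqrt{n\theta/(4\gamma_{\max})}$. On the real line, define
$$f_1(x)=Gx,\qquad f_2(x)=-Gx,\qquad f_i(x)=\tfrac\ell2x^2\quad(3\le i\le m+2),\tag{3}$$
and let the remaining $f_i$ be zero. Then $f(x)=\frac\mu2x^2$ and $\sigma^*=\theta/(2\gamma_{\max})$. Assumption 1 and Condition (i) both hold.

**Theorem 5.** *There is an absolute constant $c_2>0$ with the following property. On problem (3), for all $0<\alpha\le\frac12$, $b\in\{1,\dots,n\}\cup\{\infty\}$ and $C\in[2\sigma^*,\infty]$, for either estimate and every $x^0$,*
$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb E|x^k-x^*|^2\ge c_2\,\epsilon\,\min\Big\{e^{c_2\alpha b},\ \ 1+\frac{\alpha^2n}\kappa,\ \ \frac C{\sigma^*}\Big\}.$$

Take $\alpha=\frac12$ and the plain estimate, as in [1], and let $n/\kappa$ be large.

- Without a cap, the stale rule has error $\Theta(\epsilon)$ on (3), and the exact rule has error $\Theta(\epsilon n/\kappa)$.
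- Refreshing $O(\log(n/\kappa))$ entries per iteration is enough to incur the whole loss.
- For $4\le C/\sigma^*\le n/\kappa$, the bound $2\gamma_{\max}^2\sigma^*/(\gamma_{\min}\mu)$ of [1] equals $\epsilon C/(16\sigma^*)$. The exact rule attains it up to a constant.
- Adapting the batch size does not repair the exact rule. If $n/\kappa\ge2$ is an integer, the complexity estimate of [1], evaluated at any $x$, is minimized by $\tau=1$ (Appendix E).

**Limitations.** Our results concern long-run averages over iterations. We prove no last-iterate bound and no linear rate for the initial phase. The constants are large and not optimized, and we report no experiments. The lower bound is for $\tau=1$. We do not know whether damping can be removed from Condition (ii) for finite $b$.

## Appendix A. Proof of Lemma 2

In the appendices we translate so that $x^*=0$. We drop the index $k$, mark quantities at iteration $k+1$ by $+$, and write $\mathbb E_k$ for expectation given the past. The letter $c$ denotes positive absolute constants that may change from line to line. All expectations are finite, since there are finitely many trajectories up to any horizon. We repeatedly use the telescoping rule
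$$V\ge0\ \text{ and }\ \mathbb E_kV^+\le V-X+Y\quad\Longrightarrow\quad\langle X\rangle\preceq\langle Y\rangle.\tag{4}$$

(a) Use the triangle inequality for the norm $(\frac\nu n\sum_i\|y_i\|^2)^{1/2}$ on $(\mathbb R^d)^n$.

(b) Since $\gamma\le\gamma_{\max}$, the inequality $\gamma>\gamma^*$ forces $\gamma^*=\theta/\sigma^*$. Then
$$\min\{\hat\sigma,C/2\}\le\theta/\gamma<\sigma^*\le C/2,$$
so $H\le\hat\sigma\le\theta/\gamma$. If $\gamma>4\gamma^*$, this gives $H<\sigma^*/4$, and (a) gives $M\ge\sigma^*/4$.

(c) The claim is trivial for the exact rule. For the damped estimate, $\hat\sigma^+\ge(1-q)\hat\sigma$, so $\gamma^+\le\gamma/(1-q)$. Put $X=\frac1n\sum_iF_i(\phi_i)$ and $Y=\frac1n\sum_iF_i(x)$. Each entry is refreshed with probability $2q$, so
$$\mathbb E_k[\gamma^+X^+]\le\frac{\gamma\,((1-2q)X+2qY)}{1-q}=\gamma X-\frac q{1-q}(\gamma X-2\gamma Y).$$
Apply (4). ∎

## Appendix B. Proof of bounds weighted by the step size

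Appendices B–D assume the hypotheses of Theorem 3. Put
$$r=\|x\|^2,\qquad z=\nabla f_B(0),\qquad u=\nabla f_B(x)-z,\qquad j=\gamma^2\|z\|^2,\qquad\bar j=\mathbb E_kj=\gamma^2\sigma^*,$$
$$D_i(y)=(\nabla f_i(y)-\nabla f_i(0))^\top y,\qquad D_B=u^\top x,\qquad D=\frac1n\sum_iD_i(x).$$
Then $\mathbb E_kz=0$ and $\mathbb E_kD_B=D\ge\mu r$. Cocoercivity and smoothness give
$$\|u\|^2\le LD_B\le L^2r,\qquad\|\nabla f_i(y)-\nabla f_i(0)\|^2\le LD_i(y)\le L^2\|y\|^2.\tag{5}$$
Expand $r^+=\|x-\gamma u-\gamma z\|^2$ and use $2\gamma^2\|u\|^2\le\gamma D_B$. With $\xi=-2\gamma z^\top x$, this yields
$$r^+\le r-\gamma D_B+\xi+2j,\qquad\mathbb E_k\xi=0,\qquad\xi^2\le4rj.\tag{6}$$
By (5) we also have $\frac12\|x\|\le\|x-\gamma u\|\le\|x\|$, so
$$\tfrac12\sqrt r-\sqrt j\le\sqrt{r^+}\le\sqrt r+\sqrt j.\tag{7}$$

**Lemma 6.** *Let $\tilde\gamma=\min\{\gamma,4\gamma^*\}$. Then $\langle\gamma D\rangle\preceq2\langle\bar j\rangle\preceq16\theta\langle\tilde\gamma\rangle\le64\theta\gamma^*$.*

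*Proof.* The first inequality follows from (6) and (4). If $\gamma\le4\gamma^*$, then $\bar j\le4\theta\tilde\gamma$. Under Condition (i) this is always the case, and the proof is complete.

If $\gamma>4\gamma^*$, Lemma 2(b) gives $\bar j\le4\gamma_{\max}\gamma M$. Under Condition (ii), (5) and Lemma 2(c) with $F_i=D_i$ give
$$\langle\gamma M\rangle\preceq2L\langle\gamma D\rangle.\tag{8}$$
Hence $\langle\bar j\rangle\preceq4\theta\langle\tilde\gamma\rangle+16\alpha\langle\bar j\rangle$. Since $16\alpha\le\frac12$, the last term can be absorbed. ∎

The next lemma controls the iterates that lie beyond the reach of one ordinary jump. Its bound contains no factor $n$.

**Lemma 7.** *Let $\Delta=128\,n\theta\gamma_{\max}$ and $\mathcal T=\langle\gamma Dr\,\mathbf 1\{r>\Delta\}\rangle$. Then*
$$L\mu\,\mathcal T\preceq c\,\theta^2,\qquad L\mu\,\langle\gamma Dr\rangle\preceq c\,\theta^2(1+\alpha^2n/\kappa).$$

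*Proof.* Let $\psi(t)=(t-\Delta/2)_+^2$. We first show that
$$\mathbb E_k\psi(r^+)\le\psi(r)-\tfrac16\gamma Dr\,\mathbf 1\{r>\Delta\}+28\,r\bar j+16\,\mathbb E_k\big[j^2\mathbf 1\{j>\Delta/8\}\big].\tag{9}$$

Suppose $r\le\Delta/8$. By (7), $\psi(r^+)=0$ if $j\le\Delta/8$. Otherwise $r^+\le4j$, and so $\psi(r^+)\le16j^2$. This proves (9) in this case.

Suppose $r>\Delta/8$, and put $s=-\frac13\gamma D_B\mathbf 1\{r>\Delta\}+\xi+2j$. The function $\psi$ is nondecreasing with a $2$-Lipschitz derivative, so (6) gives
$$\psi(r^+)\le\psi(r)+\psi'(r)s+s^2 .$$
We have $\psi'(r)\le2r$, and $\psi'(r)\ge r$ when $r>\Delta$. Therefore
$$\psi'(r)\,\mathbb E_ks\le-\tfrac13\gamma Dr\,\mathbf 1\{r>\Delta\}+4r\bar j.$$
Using $\gamma D_B\le r/2$, we also have
$$s^2\le\tfrac16\gamma D_Br\,\mathbf 1\{r>\Delta\}+12rj+12j^2,\qquad j^2\le rj+j^2\mathbf 1\{j>\Delta/8\}.$$
Adding these bounds proves (9).

Next we bound the last term of (9). Put $w_i=\mathbf 1\{i\in B\}/\tau-1/n$. Then
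$$z=\sum_iw_i\nabla f_i(0),\qquad\sum_iw_i^2\le\nu,\qquad\sum_i|w_i|\le2,\qquad\mathbb E_k|w_i|\le\frac2n.$$
By Cauchy–Schwarz, $\|z\|^2\le n\sigma^*$. If $\gamma\le\gamma^*$, then $j\le n\theta\gamma_{\max}<\Delta/8$, and the term vanishes. This covers Condition (i).

Now assume Condition (ii) and $\gamma>\gamma^*$. Cauchy–Schwarz and Lemma 2(b) give
$$\gamma^2\Big\|\sum_iw_i\nabla f_i(\phi_i)\Big\|^2\le\gamma^2nH\le\Delta/128.$$
Let $v_i=\nabla f_i(\phi_i)-\nabla f_i(0)$, and call $i$ *far* if $\|\phi_i\|^2>\Delta$. The other indices have $\gamma\|v_i\|\le\alpha\sqrt\Delta$, so
$$\sqrt j\le\sqrt{\Delta/128}+2\alpha\sqrt\Delta+\gamma\sum_{i\text{ far}}|w_i|\|v_i\|\le\tfrac12\sqrt{\Delta/8}+\gamma\sum_{i\text{ far}}|w_i|\|v_i\|.$$
On the event $j>\Delta/8$, Hölder's inequality therefore gives
$$j^2\le128\,\gamma^4\sum_{i\text{ far}}|w_i|\|v_i\|^4.$$
Define $F_i(y)=D_i(y)\|y\|^2\mathbf 1\{\|y\|^2>\Delta\}$. By (5),
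$$\mathbb E_k\big[j^2\mathbf 1\{j>\Delta/8\}\big]\le256\,\alpha^3\,\frac\gamma n\sum_iF_i(\phi_i).$$
By Lemma 2(c), the average of the last term of (9) is $\preceq8192\,\alpha^3\mathcal T\le\mathcal T/32$.

Under either condition, (4), (9) and Lemma 6 now yield
$$\mathcal T\preceq c\langle r\bar j\rangle\le\frac{c\,\gamma_{\max}\sigma^*}\mu\langle\gamma D\rangle\preceq\frac{c\,\gamma_{\max}\theta^2}\mu.$$
This is the first claim. The second follows from $\langle\gamma Dr\rangle\le\mathcal T+\Delta\langle\gamma D\rangle$ and Lemma 6. ∎

## Appendix C. Proof of Theorem 4

We construct an upper envelope $\Lambda$ for $\theta/\gamma$. Put $\bar\sigma=\theta/\gamma^*=\max\{\sigma^*,\theta/\gamma_{\max}\}$, and fix $A\ge2\bar\sigma$. For $b\le n$, define
$$W=\max\{\hat\sigma,\ A+2M\},\qquad\Lambda=W+2M.$$
For $b=\infty$, define $\Lambda=A+2\nu LD$. In both cases $\Lambda\ge\max\{A,\hat\sigma\}$, where for $b=\infty$ we use Lemma 2(a) and (5). Hence
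$$\gamma\ge\theta/\Lambda.\tag{10}$$
We also write $\gamma_{\min}=\min\{\gamma_{\max},2\theta/C\}$. It satisfies $\gamma_{\min}\le\gamma$ and $\gamma_{\min}\le\gamma^*$.

**Lemma 8.** *Let $b\le n$.*

*(a) We have $\Lambda^+\le\Lambda-Q+4I$, where*
$$0\le Q\le\Lambda,\qquad\mathbb E_kQ=q(\Lambda-A),\qquad0\le I\le LD,\qquad\mathbb E_kI\le2q\nu LD.$$

*(b) $\langle\Lambda\bar j\rangle\preceq c\,\theta^2A/\bar\sigma$.*

*Proof.* (a) We have $M^+=M-P+I$, where
$$P=\frac\nu n\sum_{i\in S}\|\nabla f_i(\phi_i)-\nabla f_i(0)\|^2,\qquad I=\frac\nu n\sum_{i\in S}\|\nabla f_i(x)-\nabla f_i(0)\|^2.$$
Here $0\le P\le M$ and $\mathbb E_kP=2qM$. The bounds on $I$ follow from (5).

Lemma 2(a) gives $H^+\le A+2M^+$. So for either estimate,
$$W^+\le\max\{(1-q)W,\ A+2M\}+2I\le W-q(W-A-2M)+2I.$$
Take $Q=q(W-A-2M)+2P$.

(b) Lemma 2(a) gives $M\le2\hat\sigma+2\sigma^*$, so $\Lambda\le9\hat\sigma+5A$.

If $\hat\sigma\le C/2$, then $\gamma\hat\sigma\le\theta$. Since $\gamma\sigma^*\le\theta+\bar j/\gamma^*$,
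$$\Lambda\bar j\le9\theta\gamma\sigma^*+5A\bar j\le9\theta^2+10A\bar j.$$
If $\hat\sigma>C/2$, then $\gamma=\gamma_{\min}$ and $\Lambda\bar j\le\theta\gamma_{\min}\Lambda$. Part (a) and (4) give $\langle\Lambda\rangle\preceq A+8L\langle D\rangle$, so
$$\gamma_{\min}\langle\Lambda\rangle\preceq\gamma^*A+8L\langle\gamma D\rangle.$$
Add the two cases, and use Lemma 6, $\gamma^*=\theta/\bar\sigma$ and $L\gamma^*\le\frac12$. ∎

*Proof of Theorem 4.* Take $A=2\bar\sigma$. For $b\le n$, Lemma 8(a) and concavity of the logarithm give
$$\mathbb E_k\log\frac{\Lambda^+}A\le\log\frac\Lambda A-q\Big(1-\frac A\Lambda\Big)+\frac{8qLD}\Lambda .$$
By (4), (10) and Lemma 6,
$$\langle1-A/\Lambda\rangle\preceq8L\langle D/\Lambda\rangle\le8L\langle\gamma D\rangle/\theta\preceq128L\langle\tilde\gamma\rangle.\tag{11}$$
This also holds for $b=\infty$, since then $1-A/\Lambda\le2LD/\Lambda$.

By (10), $A/\Lambda\le2\gamma/\gamma^*$. Also $128L\le64/\gamma^*$. Thus (11) gives $1\preceq66\langle\gamma\rangle/\gamma^*$, which is the first claim.

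If $\gamma<\gamma^*/4$, then $1-A/\Lambda>\frac12$. By (11), such iterations have long-run frequency at most $1024L\gamma^*$.

The inequality $\gamma>4\gamma^*$ is impossible under Condition (i). Under Condition (ii) it implies $\gamma M\ge\theta$, by Lemma 2(b). By (8) and Lemma 6, its long-run frequency is at most $128L\gamma^*$. ∎

## Appendix D. Proof of Theorem 3

**The bound involving the cap.** If $C<\infty$, then $\gamma_{\min}\ge2\gamma^*\sigma^*/C$. Lemma 6 gives
$$\langle r\rangle\le\frac{\langle\gamma D\rangle}{\mu\gamma_{\min}}\preceq\frac{8\epsilon C}{\sigma^*}.$$

**The exact rule.** Let $b=\infty$ and $A=2\bar\sigma$. By (10),
$$r\le\frac{\gamma\Lambda r}\theta\le\frac{2\gamma D}{\mu\gamma^*}+\frac{2\nu L}\theta\,\gamma Dr.$$
Lemmas 6 and 7 give $\langle r\rangle\preceq c\,\epsilon(1+\nu\alpha^2n/\kappa)$. Since $\nu\le1/\tau$, this proves the theorem for $b=\infty$.

**A Lyapunov function for $b\le n$.** Fix $\beta\ge0$, to be chosen below. Put $A=2(1+\beta)\bar\sigma$ and $\Gamma=(1+2\beta)e^\beta$. Define $\chi$ and $\Omega$ on $[0,\infty)$ by $\chi(0)=\Omega(0)=0$ and
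$$\chi'(t)=\exp\big(\beta\min\{t/\Delta,1\}\big),\qquad\Omega'(t)=\frac{\theta\mu}{\theta\mu+qt}.$$
We use $V=\chi(r)\,\Omega(\Lambda)$. Unless another argument is shown, $\chi,\chi'$ are evaluated at $r$, and $\Omega,\Omega'$ at $\Lambda$. The definitions and (10) give
$$r\le\chi\le e^\beta r,\qquad\Lambda\Omega'\le\Omega\le\Lambda,\qquad\Omega'\le1,\qquad q\,\Omega'\le\mu\gamma.\tag{12}$$

*Step 1: the drift of $\chi$.* The function $\Phi(y)=\chi(\|y\|^2)$ has a $2\Gamma$-Lipschitz gradient, because $2\chi'(t)+4t\chi''(t)\le2\Gamma$ for $t\ne\Delta$. With $y=x-\gamma u$ we have $x^+=y-\gamma z$, so
$$\begin{aligned}\Phi(x^+)&\le\Phi(y)-\gamma\nabla\Phi(y)^\top z+\Gamma j\\&\le\Phi(y)-\gamma\nabla\Phi(x)^\top z+2\Gamma\gamma\|u\|\sqrt j+\Gamma j\\&\le\Phi(y)+\gamma^2\|u\|^2-\gamma\nabla\Phi(x)^\top z+2\Gamma^2j.\end{aligned}$$
Since $\chi'\ge1$, (5) and (10) give
$$\Phi(y)+\gamma^2\|u\|^2\le\chi\big(\|y\|^2+\gamma^2\|u\|^2\big)\le\chi(r-\gamma D_B)\le\chi(r-\theta D_B/\Lambda).$$
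Moreover,
$$\frac{\theta D_B}\Lambda\le\frac{\theta Lr}A\le\frac r{4(1+\beta)},\qquad\chi'((1-s)r)\ge e^{-\beta s}\chi'(r)\quad(0\le s\le1).$$
So $\chi'$ is at least $\frac12\chi'(r)$ on the interval $[r-\theta D_B/\Lambda,\,r]$. Taking expectations,
$$\mathbb E_k\chi(r^+)\le\chi-\frac\theta{2\Lambda}\chi'D+2\Gamma^2\bar j.\tag{13}$$

*Step 2: pathwise bounds.* By (7), $r^+\ge r/8-j$ and $\chi(r^+)\le\chi+e^\beta(2\sqrt{rj}+j)$. Since $2e^\beta\sqrt{rj}\le r+e^{2\beta}j$,
$$r/8-j\le\chi(r^+)\le2\chi+2\Gamma^2j.\tag{14}$$

*Step 3: the drift of $V$.* The function $\Omega$ is increasing and concave, so Lemma 8(a) gives
$$V^+\le\chi(r^+)\big(\Omega+4\Omega'I-\Omega'Q\big).$$
We bound the three resulting terms using (12)–(14) and Lemma 8(a):
$$\begin{aligned}\Omega\,\mathbb E_k\chi(r^+)&\le V-\tfrac\theta2\Omega'\chi'D+2\Gamma^2\Lambda\bar j,\\4\Omega'\,\mathbb E_k[\chi(r^+)I]&\le16q\nu L\,\Omega'\chi D+8\Gamma^2L\bar jD,\\-\Omega'\,\mathbb E_k[\chi(r^+)Q]&\le-\tfrac18q(\Lambda-A)\Omega'r+\Lambda\bar j.\end{aligned}$$
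The choice of $\Omega$ ensures that
$$\tfrac\theta4\Omega'\chi'D+\tfrac18q\Lambda\Omega'r\ge\tfrac18(\theta\mu+q\Lambda)\Omega'r=\tfrac18\theta\mu r.$$
Also $qA\Omega'r\le A\gamma D$ by (12), and $L\bar j\le\gamma\sigma^*/2$. Therefore
$$\mathbb E_kV^+\le V-\tfrac18\theta\mu r+Y+Z,$$
where
$$Y=3\Gamma^2\Lambda\bar j+(4\Gamma^2\sigma^*+A)\gamma D,\qquad Z=\Omega'D\big(16q\nu L\chi-\tfrac\theta4\chi'\big).$$
Lemmas 6 and 8(b) give $\langle Y\rangle\preceq c(1+\beta)\Gamma^2\theta^2\le c\,e^{7\beta}\theta^2$. By (4),
$$\tfrac18\theta\mu\langle r\rangle\preceq c\,e^{7\beta}\theta^2+\langle Z\rangle.\tag{15}$$

*Step 4: two choices of $\beta$.* First take $\beta=0$. Then $\chi=r$, and (12) gives $Z\le16\nu L\mu\,\gamma Dr$. Lemma 7 and (15) yield
$$\langle r\rangle\preceq c\,\epsilon\,(1+\nu\alpha^2n/\kappa).$$

Now take $\beta=64q\nu L\Delta/\theta=4096\,\alpha\nu b$. For $r\le\Delta$ we have $\chi\le(\Delta/\beta)\chi'$, so $Z\le0$. For $r>\Delta$, (12) gives $Z\le16e^\beta L\mu\,\gamma Dr$. Thus $\langle Z\rangle\le16e^\beta L\mu\,\mathcal T$, and Lemma 7 and (15) yield
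$$\langle r\rangle\preceq c\,e^{7\beta}\epsilon.$$
Since $\nu\le1/\tau$, these are the two remaining bounds. ∎

## Appendix E. Proof of Theorem 5

On problem (3) we have $\gamma^*=\gamma_{\max}$ and $\mu\gamma_{\max}\le\frac14$. Theorem 4 gives $\liminf\langle\gamma\rangle\ge\gamma_{\max}/66$.

**A bound of order $\epsilon$.** Direct expansion gives
$$\mathbb E_kr^+\ge(1-2\mu\gamma_{\max})r+\gamma^2\sigma^*.$$
Unroll this recursion, sum over $k<K$, and use $\langle\gamma^2\rangle\ge\langle\gamma\rangle^2$. This gives
$$\liminf\langle r\rangle\ge\frac{\sigma^*}{2\mu\gamma_{\max}}\liminf\langle\gamma^2\rangle\ge c\,\epsilon.\tag{16}$$

Put $c_0=4^{-10}132^{-2}$, and define
$$a=c_0\alpha^2,\qquad\zeta=\frac{12}{c_0\alpha b},\qquad y=\min\Big\{e^{1/(8\zeta)},\ \frac{an}{48\kappa},\ \frac C{16\sigma^*}\Big\}.$$
For $b=\infty$, set $\zeta=0$ and omit the first entry of the minimum.

In view of (16), it suffices to prove $\liminf\langle r\rangle\ge c\,\epsilon y$. If $y<1$ or $\zeta>\frac1{64}$, then $y\le e^8$, and (16) already proves this. So assume $y\ge1$ and $\zeta\le\frac1{64}$. Then $n\ge\kappa$, and hence $\ell\ge L/2$. The integer $N=\lfloor y/(\mu\gamma_{\max})\rfloor$ satisfies
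$$\frac y{2\mu\gamma_{\max}}\le N\le\frac n4.$$

**Launches.** Call iteration $k$ a *launch* if $\gamma^k\ge\gamma_{\max}/132$ and the sampled index is $2$ when $x^k\ge0$, or $1$ when $x^k<0$. Since $\gamma\le\gamma_{\max}$ and $\liminf\langle\gamma\rangle\ge\gamma_{\max}/66$, the first requirement has expected long-run frequency at least $1/132$. Launches therefore have expected long-run frequency at least $1/(132n)$. After a launch, $|x^{k+1}|\ge J$, where
$$J=\frac{\gamma_{\max}G}{132},\qquad J^2=\frac{n\theta\gamma_{\max}}{4\cdot132^2}.$$

**The return is slow.** Condition on the history up to and including a launch. Label the following iterations by subscripts $t=0,1,\dots$, and call the indices $3,\dots,m+2$ *curved*. Let $\eta_t=\gamma_t\ell$ if the index sampled at time $t$ is curved, and $\eta_t=0$ otherwise.

Let $\mathcal A_t$ be the event that neither $1$ nor $2$ is sampled as the batch before time $t$, and that $\sum_{s<t}\eta_s\le4$. Since $1-\eta\ge4^{-\eta}$ on $[0,\frac12]$, on $\mathcal A_t$ we have $|x_s|\ge4^{-4}J$ for all $s\le t$.

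Let $U_t$ be the number of curved indices in $S_0\cup\dots\cup S_{t-1}$. For $b=\infty$, let $U_t=m$. On $\mathcal A_t$,
$$\hat\sigma_t\ge H_t\ge\frac{U_t\,\ell^2\,4^{-8}J^2}n\ge\frac{aU_t\theta}{\gamma_{\max}},$$
and so
$$\frac{\gamma_t}{\gamma_{\max}}\le\min\Big\{1,\frac1{aU_t}\Big\}+\frac{4\sigma^*}C.\tag{17}$$

Suppose $b\le n$. The sets $S_t$ are independent uniform $b$-subsets. Two given indices are both missed up to time $t$ with probability at most $(1-b/n)^{2t}$. Hence $\operatorname{Var}U_t\le\mathbb EU_t$. Also
$$\mathbb EU_t=m\big(1-(1-b/n)^t\big)\ge\frac n{2\kappa}\min\Big\{1,\frac{bt}n\Big\}.$$
For $t\ge1$, Chebyshev's inequality gives $\mathbb P(U_t\le\frac12\mathbb EU_t)\le4/\mathbb EU_t$. Therefore
$$\mathbb E\min\Big\{1,\frac1{aU_t}\Big\}\le\min\Big\{1,\frac6{a\,\mathbb EU_t}\Big\}\le\min\Big\{1,\frac{t_0}t\Big\}+\frac{12\kappa}{an},\qquad t_0=\frac{12\kappa}{ab}=\frac\zeta{\mu\gamma_{\max}}.$$

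Let $\Sigma=\sum_{t<N}\eta_t\mathbf 1_{\mathcal A_t}$. The step size $\gamma_t$ and the event $\mathcal A_t$ are determined before the index at time $t$ is drawn, and $\ell m/n=\mu$. So $\mathbb E\Sigma=\mu\sum_{t<N}\mathbb E[\gamma_t\mathbf 1_{\mathcal A_t}]$. Bound the term $t=0$ by $\mu\gamma_{\max}$, use (17) for the others, and compare the sum with an integral. This gives
$$\mathbb E\Sigma\le\mu\gamma_{\max}+\zeta\Big(1+\log\frac y\zeta\Big)+\frac{12\kappa}{an}\,y+\frac{4\sigma^*}C\,y\le1.$$
Each of the four terms is at most $\frac14$. For the second, use $\zeta(1+\log\frac1\zeta)\le\frac18$ and $\zeta\log y\le\frac18$. For $b=\infty$, (17) gives the same bound without the second term.

By Markov's inequality, $\mathbb P(\Sigma>4)\le\frac14$. The probability that $1$ or $2$ is sampled before time $N$ is at most $2N/n\le\frac12$. Call the launch *successful* if neither event occurs. This has conditional probability at least $\frac14$.

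**Counting.** After a successful launch, induction on $t$ shows that $\mathcal A_t$ holds for all $t\le N$. Thus the next $N$ iterations have $r\ge4^{-8}J^2$ and contain no launch. The blocks that follow different successful launches are therefore disjoint, and
$$\liminf\big\langle\mathbf 1\{r\ge4^{-8}J^2\}\big\rangle\ge\frac N{528\,n}.$$
Consequently
$$\liminf\langle r\rangle\ge\frac{c\,NJ^2}n\ge\frac{c\,y\,\theta}\mu,$$
which proves the theorem. ∎

For $\alpha=\frac12$, $b=C=\infty$ and large $n/\kappa$, we have $N\ge cn$ and $J^2\ge c\,\epsilon n/\kappa$. This proves the statement in the introduction about a constant fraction of the iterations.

**The batch size on problem (3).** Let $\alpha=\frac12$, and let $m=n/\kappa\ge2$ be an integer. Then $\ell=L$ and $\sigma^*=\epsilon\mu L/4$. For uniform sampling without replacement, the complexity estimate of [1] at the point $x$ is proportional to the maximum of
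$$\frac{(\tau-1)n\mu+(n-\tau)L}{n-1}\qquad\text{and}\qquad\frac L{2\sigma^*}\cdot\frac{(\tau-1)n\mu^2x^2+(n-\tau)(\sigma^*+\mu Lx^2)}{n-1}.$$
The first expression increases with $\tau$, because $n\mu=mL>L$. At $\tau=1$, the second exceeds the first only if $\mu Lx^2>\sigma^*$. In that case $n\mu^2x^2\ge2\mu Lx^2>\sigma^*+\mu Lx^2$, so the second also increases with $\tau$. In both cases the maximum is smallest at $\tau=1$.
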